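Claude

*Autonomous unpublished manuscript*

*"the independence of the training samples is itself an assumption about the amplitude distribution . . ."*

# Independence of Quantizer Training Samples from a Stationary Bandlimited Source

## Abstract

A quantizer is to be trained on uniformly spaced samples of a strictly stationary, bandlimited waveform of finite variance. Can the samples be independent? If not, how quickly can their dependence decay? We show that at every sampling rate above half the Nyquist rate, independent samples must be normal, whereas at exactly half the Nyquist rate they can be Laplace. Independence may be weakened to the condition $\sum n^{-2}\log(1/\alpha(n))=\infty$ on the strong mixing coefficients, provided that either all moments are finite or the sampling rate is at least the Nyquist rate. This condition is sharp. For waveforms with all moments finite, it identifies exactly the mixing rates that guarantee strong consistency of the quantizer designed from a fitted normal density. An approximate version, allowing power above the Nyquist frequency, is proved for geometric mixing and a finite third moment.

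## I. Introduction

Two models of the source appear side by side in the theory of pulse code modulation (PCM). To justify sampling, one takes the source to be a stationary bandlimited waveform. To justify designing the quantizer from data, one takes the training samples to be independent. Abaya [1] uses both models. He proves strong consistency for a design based on the empirical distribution and for one based on a fitted normal density, and he suggests the Laplace, gamma and Rayleigh families as alternatives for speech. Later work has allowed the training sequence to be ergodic [13] or mixing [16].

There is no conflict between the two models if each training value comes from a separate recording. This paper asks what happens when the values are successive samples of one waveform. Above half the Nyquist rate, it turns out that the independence of the training samples is itself an assumption about the amplitude distribution: it forces that distribution to be normal.

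Sufficiently weak dependence has the same effect, if all moments exist or if the sampling rate reaches the Nyquist rate. We find the exact boundary. For example, in these cases a strong mixing coefficient of order $\exp(-n/(\log n)^p)$ forces normality if and only if $p\le1$.

The closest earlier results concern the Nyquist rate. There, the value midway between two samples is an infinite linear form in the samples, and it has the same distribution as one sample. If the samples are independent, a theorem of Laha and Lukacs [11] makes them normal. For dependent samples, Hinich and Wolinsky [7] observed that the bispectrum vanishes on a certain triangle, and they based a test for aliasing on this fact. Vixie, Sigeti and Wolinsky [15] traced the test to a loss of stationarity in the reconstructed waveform, and argued heuristically that such a loss should be typical. To our knowledge, neither the threshold in the sampling rate nor the threshold in the mixing rate has been determined before.

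Section II fixes notation and lists the classical results that we use. Section III poses three questions, which are answered in Section IV by seven propositions and two theorems. Section V returns to quantizer design.

## II. Sampled Waveforms

**Definition.** A *waveform* is a real, strictly stationary, mean-square continuous process $x(t)$, $t\in\mathbb R$, with mean $\mu$ and variance $0<\sigma^2<\infty$. Its *amplitude distribution* $F$ is the distribution of $x(0)$.

We take the sampling interval as the unit of time and write $x_j=x(j)$. The spectral representation is

$$x(t)=\mu+\int e^{i\omega t}\,Z(d\omega),\qquad S(d\omega)=E|Z(d\omega)|^2. \tag{2.1}$$

The waveform has *band* $\Omega$ if $S$ is concentrated on $[-\Omega,\Omega]$. Sampling at or above the Nyquist rate corresponds to $\Omega\le\pi$, and sampling above half that rate to $\Omega<2\pi$.

The letter $\zeta$ denotes the Gaussian waveform with mean 0, variance 1 and flat spectrum on $[-\pi,\pi]$. Its samples are independent.

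The strong mixing coefficient [3] of the samples is

$$\alpha(n)=\sup|P(E_1\cap E_2)-P(E_1)P(E_2)|,$$

where $E_1$ is determined by $\{x_j:j\le0\}$ and $E_2$ by $\{x_j:j\ge n\}$. Our main condition is

$$\sum_{n\ge1}\frac1{n^2}\log\frac1{\alpha(n)}=\infty, \tag{2.2}$$

with $\log(1/0)=\infty$. It holds for independent, finitely dependent and geometrically mixing samples. Since $\alpha$ is nonincreasing, (2.2) implies $\alpha(n)\to0$. We put $\delta(r)=\alpha(\lceil r\rceil)^{1/2}$ for $r>0$, and $\delta(r)=1$ for $r\le0$.

Quantizers follow the nearest neighbor rule. The distortion is $D(Q,F)=\int(x-Q(x))^2\,dF$, and $D_N(F)$ is its minimum over $N$-level quantizers. Let $W(F,G)$ be the infimum of $\|X-Y\|_2$ over pairs with $X\sim F$ and $Y\sim G$. The triangle inequality gives the mismatch bound [5]

$$\big|D(Q,F)^{1/2}-D(Q,G)^{1/2}\big|\le W(F,G), \tag{2.3}$$

and hence the same bound for $D_N$.

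Four classical facts will be needed. Constants denoted by $C$ may change from line to line.

**(F1) Covariance inequality** [6, Appendix III]. Let $X$ and $Y$ be complex functions of two groups of samples, one group lying at least $r$ to the right of the other. Then $|EXY-EX\,EY|$ is bounded both by $C\delta(r)\|X\|_2\|Y\|_\infty$ and by $C\delta(r)\|X\|_4\|Y\|_4$. The constant is absolute, and the bounds are trivial for $r\le0$.

**(F2) Marcinkiewicz's theorem** [12]. A random variable with all moments finite and only finitely many nonzero cumulants is normal or constant.

**(F3) Levinson's theorem** [10, Ch. VII]. Suppose that $\sum|a_j|<\infty$ and $\int_1^\infty t^{-2}\log\big(\sum_{|j|\ge t}|a_j|\big)\,dt=-\infty$. If $\sum a_je^{ij\omega}$ vanishes on an interval, then every $a_j$ is zero.

**(F4) Poisson inequality** [10, Ch. III]. If $A$ is entire and $|A(z)|\le Ce^{\pi|\operatorname{Im}z|}$, then for real $t$ and $y>0$,

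$$\log|A(t\pm iy)|\le\pi y+\frac1\pi\int\frac{y\log|A(r)|}{(r-t)^2+y^2}\,dr.$$

## III. Statement of the Problem

If $\Omega<\pi$, the sample sequence has a gap in its spectrum. It is then perfectly predictable from its past and cannot be mixing. For $\Omega\ge\pi$, the waveform $\zeta$ shows that independence is possible in the normal case. This leaves the following questions.

**(Q1)** For which bands can the samples be independent while $F$ is not normal?

**(Q2)** When they cannot, how quickly can $\alpha(n)$ decrease while $F$ is not normal?

**(Q3)** If the samples mix geometrically and little power lies above the Nyquist frequency, must $F$ be nearly normal?

## IV. Development

We normalize to $\mu=0$ and $\sigma=1$, except when constructing examples. A *test function* is a Schwartz function $h$, and its *spectrum* is the support of $\hat h(\omega)=\int h(t)e^{i\omega t}dt$.

In the first three propositions the band is $\Omega<2\pi$, and we write $\eta=2\pi-\Omega$. The starting point is that frequencies below $\eta$ escape aliasing.

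**Proposition 1.** If the test function $h$ has spectrum in $(-\eta,\eta)$, then

$$\sum_jh(j)x_j=\int h(t)x(t)\,dt.$$

Consequently the distribution of $\sum_jh(j+\tau)x_j$ does not depend on the real number $\tau$.

*Proof.* Poisson summation gives $\sum_jh(j)e^{i\omega j}=\sum_l\hat h(\omega+2\pi l)$. For $|\omega|\le\Omega$ only the term $l=0$ survives, so both sides of the identity equal $\int\hat h\,dZ$. Applying the identity to $h(\cdot+\tau)$ gives $\sum_jh(j+\tau)x_j=\int h(t)x(t-\tau)\,dt$. The last assertion now follows from stationarity.

QED

**Proposition 2.** If $\Omega<2\pi$ and the samples are independent, then $F$ is normal.

*Proof.* Let $\lambda$ be the logarithm of the characteristic function of $F$. It is defined and Lipschitz on some interval $[-r,r]$, with $\lambda(0)=0$.

Fix an integer $k>2\pi/\eta$ and real numbers $u,v$ with $|u|+|v|\le r$. Let $\rho$ be a test function with compact spectrum and $0\le\rho\le1$. For large $T$, Proposition 1 applies to

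$$h(t)=\rho(t/T)\,\big(u+v\cos(2\pi t/k)\big).$$

By independence, $\exp\sum_j\lambda(h(j+\tau))$ is constant in $\tau$. The exponent is continuous in $\tau$, so it too is constant. Multiplying it by $e^{-2\pi i\tau}$ and integrating over $[0,1]$, we get

$$\int\lambda(h(t))\,e^{-2\pi it}\,dt=0.$$

Split this integral into periods of length $k$, divide by $T$, and let $T\to\infty$. The resulting Riemann sums converge, and give

$$\int J\big(\rho(s)u,\rho(s)v\big)\,ds=0,\qquad J(u,v)=\frac1{2\pi}\int_0^{2\pi}\lambda(u+v\cos\theta)\,e^{-ik\theta}\,d\theta.$$

The indicator of $[0,1]$ is an $L^1$ limit of admissible functions $\rho$: convolve it with a nonnegative approximate identity made of test functions with compact spectrum. Since $J$ is Lipschitz and $J(0,0)=0$, it follows that $J(u,v)=0$.

For $|u|\le r/2$ and small $v$, this identity persists when $\lambda$ is replaced by its convolution $\lambda_1$ with a narrow smooth bump. By Taylor's formula, the corresponding $J$ equals

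$$\frac{\lambda_1^{(k)}(u)}{2^kk!}\,v^k+o(v^k).$$

Thus $\lambda_1$ is a polynomial of degree less than $k$ on $[-r/2,r/2]$. Shrinking the bump shows that $\lambda$ is such a polynomial too. All moments of $F$ therefore exist, and (F2) applies.

QED

The next proof carries the observation of Hinich and Wolinsky [7] to cumulants of high order. Their spectra still vanish on an open set when the sampling rate is below the Nyquist rate, as long as $\Omega<2\pi$.

**Proposition 3.** If $\Omega<2\pi$, all moments of $F$ are finite, and (2.2) holds, then the samples form a Gaussian sequence.

*Proof.* Fix an integer $q>\Omega/\eta$. For $j=(j_1,\dots,j_q)\in\mathbb Z^q$, let $c(j)$ be the joint cumulant of $x_{j_1},\dots,x_{j_q},x_0$.

When $j\ne0$, the $q+1$ indices split into two groups separated by a gap of at least $\max_a|j_a|/q$. Replacing one group of variables by an independent copy makes the cumulant zero. By (F1), this changes each mixed moment by at most $C\delta(\max_a|j_a|/q)$. Hence, for all $j$,

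$$|c(j)|\le C\,\delta\big(\max_a|j_a|/q\big). \tag{4.1}$$

Choose $\omega_0\in(\Omega/q,\eta)$, and then $r>0$ so small that

$$\omega_0+2r<\eta,\qquad q\omega_0-(2q+1)r>\Omega.$$

Let $\rho\ge0$ be a nonzero test function with spectrum in $[-r,r]$. Put $h_a(t)=\rho(t)e^{i\omega_at}$ and

$$\Gamma(\omega_1,\dots,\omega_q)=\sum_jc(j)\prod_{a=1}^qh_a(j_a).$$

Suppose first that $|\omega_a-\omega_0|<r$ for every $a$. By Proposition 1, multilinearity and stationarity, for each real $\tau$,

$$\Gamma=\int_{\mathbb R^q}\operatorname{cum}\big(x(t_1),\dots,x(t_q),x(\tau)\big)\prod_ah_a(t_a-\tau)\,dt.$$

Multiply by $\rho(\tau)$ and integrate in $\tau$. The cumulants are bounded, so the $\tau$-integral may be taken first. It replaces the last argument of the cumulant by

$$\int\rho(\tau)\prod_ah_a(t_a-\tau)\,x(\tau)\,d\tau.$$

The test function in this integral has its spectrum within $(q+1)r$ of $\sum_a\omega_a$, hence outside $[-\Omega,\Omega]$. The integral is therefore zero, and so $\Gamma$ vanishes on an open cube.

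Now regard $\Gamma$ as a Fourier series in any one variable, with the others fixed. By (4.1), its $n$th coefficient is at most $C\rho(n)\delta(|n|/q)$ in modulus. Because of (2.2), fact (F3) applies. Using it in each of the $q$ variables in turn gives $\Gamma\equiv0$.

By dilation, $\rho$ can be chosen positive at any prescribed finite set of integers. Thus $c\equiv0$ for every $q>\Omega/\eta$. Each finite linear combination of samples then has only finitely many nonzero cumulants, and (F2) finishes the proof.

QED

At the Nyquist rate we can dispense with all moments beyond the second. Cumulants are then unavailable, so we work with bounded functions of two distant groups of samples. The separation of variables is in the spirit of the Darmois–Skitovich theorem [9].

With (Q3) in mind, we assume no band for the moment. Define the fraction of power above the Nyquist frequency by

$$\varepsilon^2=S\{\omega:|\omega|>\pi\}/\sigma^2. \tag{4.2}$$

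Suppose that $\alpha(n)\to0$. Truncation and (F1) give $Ex_0x_n\to0$, and therefore

$$\frac1K\sum_{j=1}^K(-1)^jx_j\to0\quad\text{in mean square.} \tag{4.3}$$

The variance of this average tends to $S(\pi+2\pi\mathbb Z)$, so that set carries no power.

Let $\bar\omega\in(-\pi,\pi]$ be congruent to $\omega$ modulo $2\pi$, and set $\tilde x(z)=\int e^{i\bar\omega z}Z(d\omega)$. This is an entire $L^2$-valued function with $\|\tilde x(z)\|_2\le e^{\pi|\operatorname{Im}z|}$ and $\tilde x(j)=x_j$. On the real line it is the sampling series formed from the $x_j$, and it equals $x(t)$ when $\varepsilon=0$.

The Fourier series of $\bar\omega$ converges boundedly off $\pi+2\pi\mathbb Z$. Hence

$$\tilde x'(j)=\sum_kd_{j-k}x_k,\qquad d_0=0,\quad d_l=(-1)^l/l\ \ (l\ne0), \tag{4.4}$$

where the symmetric partial sums converge in mean square.

For a finitely supported real sequence $h$, write

$$|h|=\sum_j|h_j|,\qquad L_h(z)=\sum_jh_j\tilde x(z+j),\qquad \chi_h(n)=e^{iL_h(n)},\qquad \Phi_h=E\chi_h(0).$$

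Given two such sequences $g$ and $h$, define

$$A(z)=\Phi_g\,E\big[L_g(-z)\chi_h(0)\big]-\Phi_h\,E\big[L_h(z)\chi_g(0)\big]. \tag{4.5}$$

This function is entire, and $|A(z)|\le(|g|+|h|)e^{\pi|\operatorname{Im}z|}$. Mixing makes $A$ small at distant integers. Stationarity in continuous time makes its derivative small there as well.

**Proposition 4.** Suppose that $\alpha(n)\to0$. Let $g$ and $h$ be supported in $[-m,m]$, and put $s=|g|+|h|$. For every integer $n$,

$$|A(n)|\le Cs\,\delta(|n|-2m),$$

$$|A'(n)|\le2\pi\varepsilon(s+s^2)+C\sum_k|p_k|\,\delta\big(\tfrac12\max(|k|,|n|)-2m\big),$$

where $p_k=\sum_j(g_jd_{j-k}+h_jd_{n+j-k})$ and $C$ is absolute.

*Proof.* We first show that every finitely supported real sequence $f$ satisfies

$$\big|E[L_f'(0)\chi_f(0)]\big|\le\pi\varepsilon\,(|f|+|f|^2). \tag{4.6}$$

Let $x^\circ(t)=\int_{|\omega|\le\pi}e^{i\omega t}Z(d\omega)$. This process is mean-square differentiable. It is strictly stationary, being a mean-square limit of finite linear combinations of translates of $x$.

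Put $L^\circ(t)=\sum_jf_jx^\circ(t+j)$. Differentiating the constant function $Ee^{iL^\circ(t)}$ gives $E[(L^\circ)'(0)e^{iL^\circ(0)}]=0$. Moreover,

$$\|L_f(0)-L^\circ(0)\|_2\le\varepsilon|f|,\qquad\|L_f'(0)-(L^\circ)'(0)\|_2\le\pi\varepsilon|f|,\qquad\|(L^\circ)'(0)\|_2\le\pi|f|.$$

These bounds and the Cauchy–Schwarz inequality prove (4.6).

Stationarity of the samples, together with (4.4), gives

$$A(n)=\Phi_gE[L_g(0)\chi_h(n)]-\Phi_hE[L_h(n)\chi_g(0)],$$

$$A'(n)=-\Phi_gE[L_g'(0)\chi_h(n)]-\Phi_hE[L_h'(n)\chi_g(0)].$$

The bound on $A(n)$ follows from (F1).

For the derivative, put

$$U=\chi_g(0)-\Phi_g,\qquad V=\chi_h(n)-\Phi_h,\qquad\Lambda=L_g'(0)+L_h'(n)=\sum_kp_kx_k.$$

Since $E\Lambda=0$, expansion yields

$$E[\Lambda UV]-A'(n)=E[\Lambda\chi_g(0)\chi_h(n)]-\Phi_hE[L_g'(0)\chi_g(0)]-\Phi_gE[L_h'(n)\chi_h(n)].$$

Each term on the right is covered by (4.6), the first with $f_j=g_j+h_{j-n}$. Their moduli total at most $2\pi\varepsilon(s+s^2)$.

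It remains to estimate $E[x_kUV]$. The three factors have mean zero and depend on samples within distance $m$ of $k$, $0$ and $n$, respectively. One of the two extreme points among $k,0,n$ lies at least $\frac12\max(|k|,|n|)$ from both of the others. Apply (F1) to the corresponding factor and the product of the other two. Since $|U|,|V|\le2$, we obtain

$$|E[x_kUV]|\le C\,\delta\big(\tfrac12\max(|k|,|n|)-2m\big).$$

Summing against $|p_k|$ completes the proof.

QED

Values and derivatives together sample $A$ at twice its Nyquist rate, so bounds on them can be interpolated locally. We use the known device of a Gaussian multiplier; see [2].

**Proposition 5.** Let $A$ be any entire function with $|A(z)|\le e^{\pi|\operatorname{Im}z|}$. Suppose that $|A(n)|+|A'(n)|\le\theta(|n|)$ for all integers $n$, where $\theta:[0,\infty)\to[0,1]$ is nonincreasing. Then, with an absolute constant $C$,

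$$|A(t)|\le C\big(e^{-|t|/4}+\theta(|t|/2)^{1/2}\big)\qquad\text{for real }t.$$

*Proof.* We may assume that $|t|\ge4$ and that $t$ is not an integer. For $1\le R\le|t|/4$, integrate

$$\frac{A(z)\,e^{-(z-t)^2/R}}{(z-t)\sin^2\pi z}$$

around a rectangle enclosing $t$. Its horizontal sides are at $\operatorname{Im}z=\pm R$. Its vertical sides pass through points of $\frac12+\mathbb Z$ at distance between $R$ and $R+1$ from $t$.

On this contour $|\sin\pi z|\ge\frac14e^{\pi|\operatorname{Im}z|}$, so the integrand has modulus at most $16e^{-R}/R$. The integral is therefore $O(e^{-R})$.

The residue at $t$ is $A(t)/\sin^2\pi t$. The residue at an integer $n$ is

$$\frac{e^{-(n-t)^2/R}}{\pi^2}\left[\frac{A'(n)}{n-t}-\frac{A(n)}{(n-t)^2}-\frac{2A(n)}R\right].$$

At most $5R$ integers are enclosed, and all satisfy $|n|\ge|t|/2$. Also $|\sin\pi t|\le\min(1,\pi|n-t|)$. Writing $\theta_0=\theta(|t|/2)$, we conclude that

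$$|A(t)|\le C(e^{-R}+R\theta_0).$$

Take $R=\min\{|t|/4,\ 1+\log(1/\theta_0)\}$.

QED

**Proposition 6.** A waveform of band $\pi$ that satisfies (2.2) is a Gaussian process.

*Proof.* Call a finitely supported real sequence $g$ *balanced* if $\sum_j(-1)^jg_j=0$. For such a sequence and large $|k|$,

$$\sum_jg_jd_{j-k}=(-1)^k\sum_j(-1)^jg_j\Big(\frac1{j-k}+\frac1k\Big)=O(k^{-2}).$$

Let $g$ and $h$ be balanced. Then $\sum_k|p_k|$ is bounded uniformly in $n$. Since $\varepsilon=0$, Proposition 4 gives

$$|A(n)|+|A'(n)|\le C\,\delta(|n|/2-2m),$$

with $C$ depending on $g$ and $h$. Applying Proposition 5 to a constant multiple of $A$, we get

$$|A(t)|\le Ce^{-\min\{|t|/4,\ w(|t|)\}},\qquad w(t)=\tfrac12\log\frac1{\delta(t/4-2m)}.$$

The function $w$ is nondecreasing, and $\int_1^\infty w(t)t^{-2}dt=\infty$ by (2.2). The integral of $\min\{t/4,w(t)\}\,t^{-2}$ also diverges. This is clear if $w(t)\le t/4$ for all large $t$. Otherwise there are arbitrarily large $T$ with $w(T)>T/4$, and each such interval $[T,2T]$ contributes at least $1/8$. Hence (F4) forces $A\equiv0$.

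Now take $g=uf$ and $h=vf$, where $f$ is balanced and $u,v$ are real. If $\varphi$ is the characteristic function of $Y=L_f(0)$, then

$$iA(0)=u\varphi(u)\varphi'(v)-v\varphi(v)\varphi'(u). \tag{4.7}$$

The left side is zero. Dividing by $v$ and letting $v\to0$ gives $\varphi'(u)=-u\varphi(u)EY^2$. Thus $Y$ is normal or constant.

Any finitely supported real sequence becomes balanced when a fixed multiple of the coefficient sequence in (4.3) is subtracted from it. So every finite linear combination of samples is a mean-square limit of balanced ones, and the samples form a Gaussian sequence. Each $x(t)=\tilde x(t)$ lies in their closed linear span.

QED

We turn to examples on the other side of (2.2). The filter below is an infinite product of the kind introduced by Ingham [8].

**Proposition 7.** Let $a(n)\in(0,1]$ be nonincreasing, with $\sum n^{-2}\log(1/a(n))<\infty$.

(i) There is a waveform of band $\pi$, with all moments finite and $F$ not normal, such that $\alpha(n)\le a(n)/n$ for every $n\ge1$.

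(ii) Every distribution $G$ of finite positive variance is a limit, in the metric $W$, of amplitude distributions of waveforms with band $\pi$ and $\alpha(n)=O(a(n)/n)$. If $G$ has bounded support, these waveforms can be taken to have all moments finite.

*Proof.* For $t>0$ let $w(t)=\log(1/a(\lceil3t\rceil))+3\log(1+t)$, and put $m_j=\lceil w(2^{j+1})\rceil$. The hypothesis implies $\sum m_j2^{-j}<\infty$. Choose $j_0$ with $6\sum_{j\ge j_0}m_j2^{-j}\le\pi$, and set

$$\psi_0(t)=\prod_{j\ge j_0}\left(\frac{\sin(3t/2^j)}{3t/2^j}\right)^{2m_j}.$$

This is the characteristic function of a sum of independent uniform variables, and the sum is bounded by $\pi$.

Every factor lies in $[0,1]$. When $2^j\le|t|\le2^{j+1}$, the $j$th factor is at most $e^{-w(|t|)}$. Hence a constant multiple $\psi$ of $\psi_0$ satisfies

$$0\le\psi(t)\le Ce^{-w(|t|)}\ \ (t\ne0),\qquad\int\psi=1,\qquad\hat\psi=0\text{ outside }[-\pi,\pi].$$

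Let $\beta$ be a two-sided Brownian motion, and let $f$ be a function carrying the standard normal distribution to $G$. Put

$$\xi(t)=f\big(\beta(t/T+1)-\beta(t/T)\big).$$

This is a waveform with amplitude distribution $G$. Its values on two half-lines a distance $T$ apart are independent. With $\nu>0$ and $\zeta$ independent of $\xi$, define

$$x(t)=\nu\zeta(t)+\int\psi(t-r)\,\xi(r)\,dr. \tag{4.8}$$

This waveform has band $\pi$. It has all moments finite if $\xi$ is bounded.

Let $n\ge3T$. Modify the samples by restricting the integral in (4.8) to $r\le n/3$ for indices $k\le0$, and to $r\ge2n/3$ for indices $k\ge n$. The modified past and future are independent. If $\Delta_k$ is the change in the $k$th sample, then

$$E\sum_{k\le0\text{ or }k\ge n}|\Delta_k|\le E|\xi(0)|\int_{|r|>n/3}(1+|r|)\psi(r)\,dr\le C\,\frac{a(n)}n.$$

Conditionally on $\xi$, the samples are independent normal variables of variance $\nu^2$, and the modification only shifts their means. The total variation distance between the two conditional laws is therefore at most $\sum|\Delta_k|/\nu$. Average over $\xi$ and apply the bound to each of the three probabilities in the definition of $\alpha$. This gives

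$$\alpha(n)\le\frac{3C\,a(n)}{\nu n}\qquad(n\ge3T), \tag{4.9}$$

where $C$ does not depend on $\nu$.

For (ii), observe that

$$W(F,G)\le\nu+\int\psi(r)\,\|\xi(-r)-\xi(0)\|_2\,dr.$$

By dominated convergence, the right side is arbitrarily small when $\nu$ is small and $T$ is large.

For (i), take $f=\operatorname{sign}$ and $T=1/3$, and choose $\nu\ge3C$ in (4.9). The integral in (4.8) is bounded. It has positive variance, because $\psi$ and the covariance function of $\xi$ are nonnegative, continuous and positive at zero. If $F$ were normal, division of characteristic functions would make this integral normal or constant, which is impossible.

QED

The answers to (Q1) and (Q2) can now be collected.

**Theorem 1.** The samples of a waveform of band $\Omega<2\pi$ form a Gaussian sequence in each of the following cases:

(a) the samples are independent;

(b) condition (2.2) holds and all moments of $F$ are finite;

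(c) condition (2.2) holds and $\Omega\le\pi$.

In case (c) the whole waveform is Gaussian.

Both thresholds are sharp. Assertions (a) and (b) fail for $\Omega=2\pi$. Assertions (b) and (c) fail if (2.2) is replaced by $\alpha(n)\le a(n)$, for any nonincreasing $a(n)\in(0,1]$ with $\sum n^{-2}\log(1/a(n))<\infty$.

*Proof.* The three cases are Propositions 2, 3 and 6. The final assertion is Proposition 7(i).

For $\Omega=2\pi$, take four independent copies of $\zeta$ and let

$$x(t)=\zeta_1(t)\zeta_2(t)+\zeta_3(t)\zeta_4(t). \tag{4.10}$$

The covariance is $2\big(\sin(\pi t)/(\pi t)\big)^2$, so the band is $2\pi$. The samples are independent. Their characteristic function is $(1+u^2)^{-1}$, which is that of the Laplace distribution.

QED

The second theorem answers (Q3). Let $F_0$ be the normal distribution with the same mean and variance as $F$.

**Theorem 2.** For $b>0$ and $B\ge1$ there are constants $\gamma=\gamma(b)>0$ and $C=C(b,B)$ with the following property. If a waveform satisfies $\alpha(n)\le Be^{-bn}$ for all $n\ge1$, and $E|x_0-\mu|^3\le B\sigma^3$, then

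$$W(F,F_0)\le C\sigma\varepsilon^\gamma,$$

where $\varepsilon$ is defined by (4.2). No band limit is assumed.

*Proof.* We may assume $b\le1$. The case $\varepsilon=0$ is Proposition 6, and the case $\varepsilon=1$ is trivial. Otherwise put $\ell=\log(1/\varepsilon)$ and $c=b/20$.

In (4.5), let $g$ and $h$ be supported at the origin, with values $u\in\mathbb R$ and $v\in(0,1]$. Then $m=0$ and $|p_k|\le1+|u|$, so Proposition 4 gives

$$|A(n)|+|A'(n)|\le C(1+|u|)^2\max\{e^{-b|n|/5},\varepsilon\}.$$

By Proposition 5,

$$|A(t)|\le He^{-\min\{c|t|,\ \ell/2\}},\qquad H=C(1+|u|)^2.$$

Apply (F4) to $A/H$. The integrand is nonpositive, so we may keep only the half-line that starts at $t$ and leads away from the origin. For every real $t$ this gives

$$\log\frac{|A(t\pm iy)|}H\le\pi y-\frac1\pi\int_0^{\ell/(2c)}\frac{cry}{r^2+y^2}\,dr\le\pi y-\frac{cy}\pi\log\frac\ell{2cy}.$$

Choose $y=\kappa\ell$, where $\kappa=(2c)^{-1}e^{-\pi(\pi+1)/c}$. The right side becomes $-\kappa\ell$. Since $A$ is bounded between the two lines $\operatorname{Im}z=\pm y$, the three-lines theorem gives $|A(0)|\le H\varepsilon^\kappa$.

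We convert this into a differential inequality for the characteristic function $\varphi$ of $F$, as in Tikhomirov's method [14]. Identity (4.7) holds for this $\varphi$. Also $\varphi(v)=1+O(v^2)$ and $\varphi'(v)=-v+O(Bv^2)$. Taking $v=\varepsilon^{\kappa/2}$, we find

$$|\varphi'(u)+u\varphi(u)|\le C(1+|u|)^2v.$$

Integrating the derivative of $e^{u^2/2}\varphi(u)$ then gives

$$|\varphi(u)-e^{-u^2/2}|\le C|u|(1+|u|)^2v.$$

The smoothing inequality [4, Ch. XVI] states that

$$\sup|F-F_0|\le\frac1\pi\int_{-T}^T\frac{|\varphi(u)-e^{-u^2/2}|}{|u|}\,du+\frac CT.$$

With $T=v^{-1/4}$ it yields $\sup|F-F_0|\le Cv^{1/4}$. Using Chebyshev's inequality outside $[-v^{-1/8},v^{-1/8}]$, we get $\int|F-F_0|\le Cv^{1/8}$.

This integral equals $E|X-Y|$ for the quantile coupling $(X,Y)$ of $F$ and $F_0$. Finally,

$$E|X-Y|^2\le\big(E|X-Y|\big)^{1/2}\big(E|X-Y|^3\big)^{1/2}\le Cv^{1/16}.$$

The theorem follows with $\gamma=\kappa/64$.

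QED

## V. Applications

Consider the normal design of [1], applied to successive samples $x_1,\dots,x_n$. Fix optimal levels $c_1,\dots,c_N$ for the standard normal distribution. The design uses the levels $\hat\mu_n+\hat\sigma_nc_i$, where $\hat\mu_n$ and $\hat\sigma_n^2$ are the sample mean and variance.

If $\alpha(n)\to0$, the samples are ergodic. The design then converges with probability 1 to the quantizer $Q_0$ with levels $\mu+\sigma c_i$. It is strongly consistent exactly when $Q_0$ is optimal for $F$.

**Corollary.** Fix $N\ge2$, a band $\pi\le\Omega<2\pi$, and a nonincreasing sequence $a(n)\in(0,1]$ tending to zero. Consider the waveforms of band $\Omega$ with all moments finite and $\alpha(n)=O(a(n))$.

(i) If $\sum n^{-2}\log(1/a(n))=\infty$, the normal design is strongly consistent for every waveform in this class.

(ii) If the series converges, the ratio $D(Q_0,F)/D_N(F)$ is unbounded over the class.

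For $\Omega=\pi$, both statements also hold for the class in which only the variance is required to be finite.

*Proof.* In case (i), Theorem 1 gives $F=F_0$.

In case (ii), choose a two-point distribution $G$ with mean 0, variance 1, and an atom outside $\{c_1,\dots,c_N\}$. Let $F\to G$ along the distributions of Proposition 7(ii). By (2.3), $D_N(F)\to0$. The means and variances converge as well, so $D(Q_0,F)$ tends to the distortion of the levels $c_i$ on $G$. That limit is positive.

QED

By contrast, the design based on the empirical distribution needs no condition on the mixing rate. The ergodic theorem supplies the weak convergence and uniform integrability required in [1].

The normal design also tolerates a small amount of aliasing. Under the hypotheses of Theorem 2, two uses of (2.3) give

$$D(Q_0,F)^{1/2}\le D_N(F)^{1/2}+2C\sigma\varepsilon^\gamma\qquad\text{for every }N.$$

As a second application, consider discrete-time source models. Let a stationary sequence be geometrically mixing, of finite variance, and not Gaussian. Examples are independent Laplace, gamma or Rayleigh variables, and non-Gaussian hidden Markov sources of finite variance driven by a finite irreducible aperiodic chain.

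By Theorem 1(c), the sampling series formed from such a sequence is never strictly stationary. For this class of sequences, this confirms the loss of stationarity expected in [15]. If all moments are finite, Theorem 1(b) says more: the sequence cannot arise from any stationary bandlimited waveform sampled above half the Nyquist rate. Example (4.10) shows that the independent Laplace model becomes possible at exactly that rate.

## VI. Conclusion

For a stationary bandlimited source, the amplitude distribution and the dependence among training samples cannot be modelled separately. Above half the Nyquist rate, independent samples of finite variance are normal. Condition (2.2) has the same consequence when all moments exist, and at the Nyquist rate a finite variance suffices. Neither the sampling threshold nor the mixing threshold can be improved.

One case is not settled here. For $\pi<\Omega<2\pi$ and dependent samples, we do not know whether the assumption of all moments can be reduced to a finite variance. We have also made no attempt to optimize the exponent in Theorem 2, which is very small.
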